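\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{remark}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sym}{\mathfrak{S}}

\begin{document}

\title[The exceptional sample size]{The exceptional sample size for the maximum likelihood estimator of the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how large an equation must be solved to obtain the maximum likelihood estimate of the location and scale of the Cauchy distribution. For a sample of size $n \ge 5$ the least possible degree is $(n-1)(n-2)/2$, with one exception. For $n=6$ the degree is five, and we give an explicit formula in terms of the second and fourth roots of a quintic. Thus six observations are easier than five. We compute the Galois group of the likelihood equation for every $n\ge5$, which also proves a conjecture of Okamura and Otobe. The method covers Student's distributions, and yields a formula in radicals for four observations and three degrees of freedom.
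\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Cauchy distribution is a basic model for data with outliers. Its likelihood equations are algebraic, so the maximum likelihood estimate of its location and scale is an algebraic function of the sample. It is natural to ask how complicated this function is, and one expects every additional observation to make it more complicated.

Copas \cite{Copas} proved that the estimate is unique for $n\ge3$ distinct observations. Ferguson \cite{Ferguson} expressed it by square roots for $n=3$ and $4$, and McCullagh \cite{McCullagh} explained these formulae by M\"obius invariance. Okamura and Otobe \cite{OO} characterized the estimate as a fixed point of the second iterate of a rational map $q$, and hence as a root of a polynomial $R_n$ of degree at most $(n-1)(n-2)$. By computer calculations on one sample of each size, they showed that no formula in radicals exists for $n=5,6,7$. They conjectured the same for all $n\ge5$. We know of no result for larger $n$.

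The absence of a formula in radicals leaves open what a formula does require. In this paper we ask for the least $D$ such that the estimate can be obtained by extracting radicals and solving equations of degree at most $D$. The answer is not monotone in $n$:
\[
\begin{array}{c|ccccccc}
n & 3&4&5&6&7&8&9\\ \hline
D & 1&1&6&5&15&21&28
\end{array}
\]

In Section \ref{sec:formulae} we give a formula for $n=6$ which uses a single quintic. In Section \ref{sec:galois} we show that for every other $n\ge5$ the Galois group of $R_n$ is the full hyperoctahedral group, so that $D=\binom{n-1}{2}$. We also compute the group for $n=6$, and the conjecture of \cite{OO} follows. The same proofs apply to Student's distribution with a known rational number $\nu>1$ of degrees of freedom. There, a formula in radicals exists for a sample size $n\ge4$ only when $(\nu,n)=(3,4)$, and we write it down. Appendix \ref{sec:numeric} contains two examples. No proof relies on a computer.

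The number $D$ is a variant of Duff's Galois width \cite{Duff} in which radicals are free. An unexpectedly small Galois group of likelihood equations was found earlier, for a discrete model, by Hauenstein, Rodriguez and Sturmfels \cite{HRS}. Our quintic also occurs in the work of Brill \cite{Brill} and Stephanos \cite{Stephanos} on binary sextics; see Remark \ref{rem:classical}.

The key idea is to examine whether two different $2$-cycles of $q$ can degenerate together along a hypersurface of complex samples. Each degenerate cycle determines the normal direction of the hypersurface, as in the classical biduality theorem. Comparing the two normals gives a polynomial identity whose leading coefficient forces $2n\nu/(\nu+1)=6$.

\section{The likelihood equations and $2$-cycles}\label{sec:framework}

Fix a rational number $\nu\ge1$. For $\theta=\mu+i\sigma$ in the upper half plane $\HH$, consider the density
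\[
f(x;\theta)=c_\nu\,\frac{\sigma^\nu}{|x-\theta|^{\nu+1}},\qquad x\in\R .
\]
This is Student's distribution with location $\mu$ and scale $\sigma/\sqrt\nu$, and $\nu=1$ is the Cauchy distribution. A \emph{sample} will mean $n\ge3$ distinct real numbers $x_1,\dots,x_n$. We put
\[
W:=\frac{2n\nu}{\nu+1}
\]
and, in the Cauchy case, send the last observation to infinity:
\begin{align*}
k&:=n, & y_j&:=x_j, & z&:=\theta && \text{if } \nu>1,\\
k&:=n-1, & y_j&:=\frac1{x_n-x_j}, & z&:=\frac1{x_n-\theta} && \text{if } \nu=1,
\end{align*}
where $1\le j\le k$. In both cases $z$ ranges over $\HH$ and $2\le k<W<2k$. Let
\[
p(T):=\prod_{j=1}^k(T-y_j),\qquad q(T):=T-W\frac{p(T)}{p'(T)},\qquad Q:=q\circ q,
\]
and let $\kappa:=W-k>0$ and $N:=\binom k2$.

Up to a factor independent of $\theta$, the likelihood is a positive power of
\[
L(z):=\frac{(\Im z)^W}{|p(z)|^2}.
\]
Since $2<W<2k$, $L$ tends to zero at every point of $\R\cup\{\infty\}$. Hence it has a maximizer $\hat z$, which corresponds to the maximum likelihood estimate $\hat\theta$. The equation $\partial_z\log L=0$ reads $q(z)=\bar z$. Thus $\{\hat z,\overline{\hat z}\}$ is a \emph{$2$-cycle} of $q$, that is, a pair of distinct points exchanged by $q$. For $\nu=1$ this is the characterization of \cite{OO} in another coordinate.

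We now allow $y=(y_1,\dots,y_k)$ to be complex. If the $y_j$ are distinct, then $q$ has degree $k$. Its fixed points are the $y_j$, with multiplier $1-W$, and $\infty$, with multiplier $-k/\kappa$. These multipliers are less than $-1$, so these $k+1$ points are simple fixed points of $Q$. Counted with multiplicity, $Q$ has $k^2+1$ fixed points. The remaining $2N$ are therefore finite, and they are the points of the $2$-cycles.

Let $R(T)$ be the monic polynomial with these $2N$ roots. Substituting $q=(Tp'-Wp)/p'$ into itself, we find that $T-Q(T)$ has numerator $(-\kappa)^{k-1}(k^2-\kappa^2)\,pR$. Hence $R\in\Q[y_1,\dots,y_k][T]$. For $\nu=1$ it is the polynomial $R_n$ of \cite{OO}, written in the coordinate $z$.

\begin{Def}
For $y\in\C^k$, a monic quadratic $F\in\C[T]$ is \emph{critical} if it divides $Wp-F'p'$.
\end{Def}

\begin{Lem}\label{lem:critical}
(i) $(T-z)^2$ is critical if and only if $z$ is a multiple root of $p$.\\
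(ii) For $z\ne w$, $(T-z)(T-w)$ is critical if and only if
\begin{equation}\label{eq:cycle}
Wp(z)=(z-w)p'(z),\qquad Wp(w)=(w-z)p'(w).
\end{equation}
If neither point is a multiple root of $p$, this means that $\{z,w\}$ is a $2$-cycle.
\end{Lem}

\begin{proof}
In (i), the value and the derivative of $Wp-F'p'$ at $z$ are $Wp(z)$ and $(W-2)p'(z)$. In (ii), evaluate $Wp-F'p'$ at $z$ and $w$. If $z$ is not a multiple root, the first equation forces $p'(z)\ne0$ and is equivalent to $q(z)=w$. The second is treated in the same way.
\end{proof}

The next count is a form of a remark in \cite[Section 3]{OO}.

\begin{Lem}\label{lem:real}
If $y\in\R^k$ has exactly $r\ge2$ distinct coordinates, then $q$ has degree $r$ and has at least $\binom r2-1$ different $2$-cycles in $\R$.
\end{Lem}

\begin{proof}
The function $p'/p=\sum_j(T-y_j)^{-1}$ has $r-1$ finite zeros $\xi_l$. They are real, and its derivative there is negative. Hence
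\[
q(T)=-\frac\kappa k\,T+\text{const}+\sum_{l=1}^{r-1}\frac{\rho_l}{T-\xi_l},\qquad \rho_l>0 .
\]
So $q$ is a map of degree $-r$ of the circle $\R\cup\{\infty\}$, and $Q$ has degree $r^2$ there. Therefore $Q$ has at least $r^2-1$ distinct fixed points on the circle. Exactly $r+1$ of them, the roots of $p$ and $\infty$, are fixed by $q$. The others form at least $(r^2-r-2)/2$ cycles.
\end{proof}

A polynomial of degree $2N$ has no room for further roots, so we obtain the following. It includes the known uniqueness of the estimate \cite{Copas, KT}.

\begin{Prop}\label{prop:roots}
For every sample, $R$ has simple roots. There are exactly $N$ critical quadratics. One is $(T-\hat z)(T-\overline{\hat z})$, and each of the others has two distinct real roots.
\end{Prop}

\section{Explicit formulae for the maximum likelihood estimates}\label{sec:formulae}

In this section $W=6$. Since $k<W<2k$, this happens exactly when $(\nu,n)$ is $(1,6)$, $(3/2,5)$ or $(3,4)$. We have $k=5$ in the first two cases and $k=4$ in the third.

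Write $F=(T-m)^2+v$ and $p=\sum_{l=0}^5p_l\,(T-m)^l$. Then
\[
6p-F'p'=\sum_{l=0}^5(6-2l)\,p_l\,(T-m)^l .
\]
Replacing $(T-m)^2$ by $-v$, we see that $F$ is critical if and only if
\begin{equation}\label{eq:E}
E_1:=p_5v^2-p_1=0,\qquad E_2:=p_4v^2+p_2v-3p_0=0 .
\end{equation}

\subsection{The case of $\nu=1$ and $n=6$}

A translation of the $y_j$ translates $\hat z$ and all the $2$-cycles. We use this to center the $y_j$.

\begin{Thm}\label{thm:six}
Let $x_1,\dots,x_6$ be a sample from the Cauchy distribution. Put $\eta:=\frac15\sum_{j=1}^5(x_6-x_j)^{-1}$ and
\begin{align*}
p(T)&:=\prod_{j=1}^5\Bigl(T+\eta-\frac1{x_6-x_j}\Bigr)=T^5+aT^3+bT^2+cT+d,\\
S(T)&:=T(T^2+3a)^2-4b(T^2+3a)-4cT-24d .
\end{align*}
Then $S$ has five real roots $t_1<t_2<t_3<t_4<t_5$. For $m:=(t_2+t_4)/2$ we have $p'(m)>0$ and
\[
\hat\theta=x_6-\frac1{\eta+m+i\,p'(m)^{1/4}} .
\]
\end{Thm}

The reason is that the ten critical quadratics correspond to the ten pairs of roots of $S$.

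\begin{Lem}\label{lem:pairs}
Let $a,b,c,d,m,v\in\C$. Then $F=(T-m)^2+v$ is critical if and only if
\[
\widetilde F:=T^2-2mT+2v+6m^2+3a
\]
divides $S$.
\end{Lem}

\begin{proof}
Modulo $\widetilde F$ we have $T^2+3a\equiv 2mT-2v-6m^2$. Squaring and multiplying by $T$ gives
\[
T(T^2+3a)^2\equiv4(v^2-5m^4-3am^2)\,T+8m(v+2m^2)(2v+6m^2+3a).
\]
Here $p_5=1$, $p_4=5m$, $p_2=10m^3+3am+b$, $p_1=5m^4+3am^2+2bm+c$, and $mp_1-p_0=4m^5+2am^3+bm^2-d$. Hence
\begin{align*}
S&\equiv4(v^2-p_1)\,T+8\,(2mv^2+p_2v+3mp_1-3p_0)\\
&=4E_1\cdot(T-6m)+8E_2 .
\end{align*}
The assertion follows from \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:six}]
The map $F\mapsto\widetilde F$ is a bijection of the set of monic quadratics, and it preserves the real ones. By Proposition \ref{prop:roots} and Lemma \ref{lem:pairs}, $S$ has ten different monic quadratic divisors, all real. So its roots are distinct. The sum of any two of them is real, and hence each is real.

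The divisor $(T-t_2)(T-t_4)$ corresponds to the critical quadratic with
\[
m=\frac{t_2+t_4}2,\qquad v=\frac{t_2t_4-3a}2-3m^2 .
\]
The ordered roots of $p$ range over the convex set $\{y_1<\dots<y_5,\ \sum_j y_j=0\}$. On this set $v$ is continuous, and it has no zero by Lemma \ref{lem:critical} (i). For $p=T(T^2-3)(T^2-1/3)$ we find $S=T(T^2-8)(T^2-12)$, $m=0$ and $v=1$. Hence $v>0$ everywhere.

By Proposition \ref{prop:roots}, the maximizer of $L$ for the centered data is $m+i\sqrt v$. Finally, $E_1=0$ says that $v^2=p'(m)$. Undoing the change of coordinate gives the formula.
\end{proof}

For $(\nu,n)=(3/2,5)$ the same proof gives $\hat\theta=\eta+m+i\,p'(m)^{1/4}$, where now $\eta$ is the sample mean and $p(T)=\prod_j(T+\eta-x_j)$.

\begin{remark}\label{rem:classical}
The quintic $S$ has a classical meaning. For $t\in\C$ put $g_0:=(t^2+3a)/6$ and
\[
g_1:=T^4+tT^3+(3tg_0-2b)T-c,\qquad g_2:=T^2-\tfrac t3T+g_0 .
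\]
Then $g_1'g_2-g_1g_2'=2p+S(t)/12$. So the roots of $S$ label the five pencils of binary quartics with a given Jacobian sextic, which were studied by Brill \cite{Brill} and Stephanos \cite{Stephanos}; see also \cite{AL}. That these pencils are real is a case of the theorem of Eremenko and Gabrielov \cite{EG}. Moreover, for $\nu=1$, moving a $2$-cycle to $\{0,\infty\}$ removes the second and the penultimate term of the binary form with roots $x_j$. This normal form is also classical; see \cite[Theorem 1.9]{Reznick}. We have not been able to check whether an invariant-theoretic version of Lemma \ref{lem:pairs} appears in the nineteenth-century memoirs. None of these results is used here.
\end{remark}

\subsection{The case of $\nu=3$ and $n=4$}

\begin{Thm}\label{thm:student}
Let $\nu=3$, $x_1<x_2<x_3<x_4$ and $p(T)=\prod_{j=1}^4(T-x_j)$. Then $\hat\theta=\hat\mu+i\hat\sigma$, where $\hat\mu$ is the root of the cubic $p'$ in $(x_2,x_3)$ and
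\[
\hat\sigma^2=\frac{\sqrt{p''(\hat\mu)^2+48\,p(\hat\mu)}-p''(\hat\mu)}4 .
\]
\end{Thm}

\begin{proof}
Now $p_5=0$ and $p_4=1$, so \eqref{eq:E} becomes $p'(m)=0$ and $v^2+\frac12p''(m)v-3p(m)=0$. At the root $m\in(x_2,x_3)$ of $p'$ we have $p(m)>0$, so the second equation has a positive root $v$. The resulting critical quadratic has no real root, and Proposition \ref{prop:roots} applies.
\end{proof}

\section{Galois groups of the likelihood equations}\label{sec:galois}

In this section we show that there are no other simplifications of this kind.

\begin{Def}
Let $D(\nu,n)$ be the least integer $D\ge1$ with the following property. For every sample in $\Q^n$ there are fields $\Q=K_0\subset K_1\subset\dots\subset K_r\subset\C$ such that $\hat\theta\in K_r$, and each $K_l$ either has degree at most $D$ over $K_{l-1}$ or is obtained from $K_{l-1}$ by adjoining a radical.
\end{Def}

For the Cauchy distribution, $D=1$ means that there is an algebraic closed-form formula in the sense of \cite{OO}.

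Regard $x_1,\dots,x_n$ as indeterminates, and let $G$ be the Galois group of $R$ over $\Q(x_1,\dots,x_n)$. It is also the group over $\Q(y_1,\dots,y_k)$, because the former field is purely transcendental over the latter. The action of $G$ commutes with $q$. So $G$ is contained in the hyperoctahedral group $C_2^N\rtimes\Sym_N$ of all permutations of the $2N$ roots which preserve the partition into $2$-cycles.

\begin{Thm}\label{thm:main}
Let $k\ge4$. Then $R$ is irreducible, and the following hold.\\
(i) If $W\ne6$, then $G=C_2^N\rtimes\Sym_N$.\\
(ii) If $W=6$ and $k=5$, then $G=C_2^{10}\rtimes\Sym_5$, where $\Sym_5$ permutes the ten cycles as it permutes the two-element subsets of $\{1,\dots,5\}$.
\end{Thm}

\begin{Cor}\label{cor:degree}
(i) For the Cauchy distribution, $D(1,3)=D(1,4)=1$, $D(1,6)=5$, and $D(1,n)=\binom{n-1}2$ for all other $n$. In particular, there is no algebraic closed-form formula for any $n\ge5$.\\
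(ii) For $\nu>1$, we have $D(\nu,3)=D(3,4)=1$, $D(3/2,5)=5$, and $D(\nu,n)=\binom n2$ in all other cases.
\end{Cor}

We assume $k\ge4$ until the proof of the corollary. Let $\Delta\subset\C^k$ be the union of the hyperplanes $\{y_i=y_j\}$ and the zero set of the discriminant of $R$. It is a hypersurface by Proposition \ref{prop:roots}. Over $U:=\C^k\setminus\Delta$, the roots of $R$ form a covering
\[
Z:=\{(y,z)\in U\times\C: R(z)=0\}
\]
of degree $2N$. Its monodromy group $M$ equals the Galois group of $R$ over $\C(y_1,\dots,y_k)$; see \cite{Harris}. Thus $M\subset G$.

\subsection{Irreducibility}

\begin{Lem}\label{lem:transitive}
The variety $Z$ is irreducible. Hence $M$ is transitive on the roots of $R$.
\end{Lem}

\begin{proof}
For $(y,z)\in Z$ put $w:=q(z)$ and $u_j:=(y_j-z)/(y_j-w)$. We have $\sum_ju_j^{-1}=k-(z-w)p'(z)/p(z)$, and similarly for $\sum_ju_j$. So \eqref{eq:cycle} says that $u$ belongs to
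\[
Y:=\Bigl\{u\in(\C^*)^k:\ \sum_ju_j=\sum_ju_j^{-1}=-\kappa\Bigr\}.
\]
Since $y_j=(z-wu_j)/(1-u_j)$, the map $(y,z)\mapsto(z,w,u)$ identifies $Z$ with a Zariski open subset of $\C^2\times Y$. Every component of $Z$ has dimension $k$. It therefore suffices to show that $Y$ has only one component of dimension $k-2$.

Put $A:=\kappa+\sum_{j\ge3}u_j$ and $B:=\kappa+\sum_{j\ge3}u_j^{-1}$. The equations of $Y$ are
\[
u_1+u_2=-A,\qquad Bu_1u_2=A .
\]
The hypersurface $\{A=0\}$ of $(\C^*)^{k-2}$ is irreducible. The function $B$ is not identically zero on it, since $B\to\infty$ when $u_3\to0$ and $u_4=\dots=u_k$. On $Y$, the condition $AB=0$ implies $A=B=0$, so this part of $Y$ has dimension at most $(k-4)+1$.

The part where $AB\ne0$ is given by $u_1^2+Au_1+A/B=0$. The discriminant $A(AB-4)/B$ has a simple zero along $\{A=0\}$, so it is not a square in $\C(u_3,\dots,u_k)$. Hence this part is irreducible.
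\end{proof}

\subsection{Degenerate cycles}

We show that, for $W\neq6$, every irreducible component of $\Delta$ contains a point at which at most one critical quadratic is lost.

\begin{Lem}\label{lem:collision}
If $0=y_1=y_2<y_3<\dots<y_k$, then the number of critical quadratics is finite and at least $N-1$.
\end{Lem}

\begin{proof}
By Lemma \ref{lem:critical} there are three kinds. The first is $T^2$. The second is $T(T-w)$ with $w\ne0$ and $Wp(w)=wp'(w)$, that is,
\[
\sum_{j\ge3}\frac{y_j}{w-y_j}=\kappa .
\]
This equation has $k-2$ solutions, one in each of $(y_3,y_4),\dots,(y_k,\infty)$. The third kind comes from the $2$-cycles of $q$, which avoid the fixed point $0$. By Lemma \ref{lem:real}, $q$ has degree $k-1\ge2$, and the number of these cycles is finite and at least $\binom{k-1}2-1$. The total is at least $\binom{k-1}2+k-2=N-1$.
\end{proof}

\begin{Lem}\label{lem:key}
Let $W\ne6$, and let $V$ be an irreducible component of $\Delta$ other than the hyperplanes $\{y_i=y_j\}$. At a general point of $V$, the number of critical quadratics is finite and at least $N-1$.
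\end{Lem}

\begin{proof}
Take a smooth point $y\in V$ with distinct coordinates at which the number of distinct roots of $R$ is maximal on $V$. Near $y$ in $V$, these roots are holomorphic functions with constant multiplicities. We will show that no root has multiplicity greater than two, and that all multiple roots lie in one cycle. Then $R$ has at least $2N-2$ distinct roots, and Lemma \ref{lem:critical} gives the assertion.

\emph{Step 1.} For a rational function $\varphi(T)$ which is $O(T^{-2})$ at infinity and finite at the $y_j$, put
\[
\Lambda(\varphi):=\sum_{j=1}^ky_j^2\,\varphi(y_j)+\kappa\lim_{T\to\infty}T^2\varphi(T).
\]
Let $\mathcal E$ be the vector space of such functions satisfying
\[
\Lambda(\varphi)=0\quad\text{and}\quad\sum_{j=1}^k\dot y_j\,\varphi(y_j)=0\ \text{ for every vector $\dot y$ tangent to $V$ at $y$.}
\]
The tangent space is a hyperplane, so the vectors $(\varphi(y_j))_j$ with $\varphi\in\mathcal E$ lie on one line through the origin. Since $\kappa\ne0$, we obtain:
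\begin{itemize}
\item[$(*)$] Any two linearly independent elements of $\mathcal E$ have a nonzero linear combination which vanishes at $y_1,\dots,y_k$ and is $O(T^{-3})$ at infinity.
\end{itemize}

\emph{Step 2.} We construct elements of $\mathcal E$. Let $z$ be a root of $R$ of multiplicity $e\ge2$, and let $w:=q(z)$. For $\zeta$ near $z$ or $w$ put
\[
\psi_\zeta(T):=\frac{(\zeta-q(\zeta))^2}{W\,(T-\zeta)^2}.
\]
From the identity $W/(\zeta-q(\zeta))=\sum_j(\zeta-y_j)^{-1}$ and its derivatives we get
\[
\frac{\partial q(\zeta)}{\partial y_j}=\psi_\zeta(y_j),\quad
\sum_j\psi_\zeta(y_j)=1-q'(\zeta),\quad
\sum_j(\zeta-y_j)\psi_\zeta(y_j)=\zeta-q(\zeta).
\]
Writing $y_j^2=\zeta^2-2\zeta(\zeta-y_j)+(\zeta-y_j)^2$ and using $k+\kappa=W$, we find
\[
\Lambda(\psi_\zeta)=\zeta^2(1-q'(\zeta))-2\zeta(\zeta-q(\zeta))+(\zeta-q(\zeta))^2=q(\zeta)^2-\zeta^2q'(\zeta).
\]
Now put $\varphi_\zeta:=q'(q(\zeta))\,\psi_\zeta+\psi_{q(\zeta)}$. By the chain rule,
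\begin{equation}\label{eq:chain}
\frac{\partial Q(\zeta)}{\partial y_j}=\varphi_\zeta(y_j),\qquad
\Lambda(\varphi_\zeta)=Q(\zeta)^2-\zeta^2Q'(\zeta).
\end{equation}
As $y$ moves in $V$, the function $Q(\zeta)-\zeta$ is $(\zeta-z(y))^e$ times a holomorphic function. Hence, by \eqref{eq:chain}, both $\Lambda(\varphi_\zeta)$ and $\sum_j\dot y_j\varphi_\zeta(y_j)$ are $O((\zeta-z)^{e-1})$, for every tangent vector $\dot y$. Therefore $\varphi_z\in\mathcal E$, and if $e\ge3$, also $\partial_\zeta\varphi_\zeta|_{\zeta=z}\in\mathcal E$. Since $q'(z)q'(w)=Q'(z)=1$, we have
\begin{equation}\label{eq:poles}
\varphi_z=\frac{\alpha}{(T-z)^2}+\frac{\beta}{(T-w)^2},\qquad\alpha\beta\ne0 .
\end{equation}

\emph{Step 3.} Suppose that $e\ge3$. The function $\partial_\zeta\varphi_\zeta|_{\zeta=z}$ has triple poles at $z$ and $w$ and no others, so it is independent of $\varphi_z$. Multiply the combination given by $(*)$ by $(T-z)^3(T-w)^3$. The result is a nonzero polynomial of degree at most $3$ with $k\ge4$ roots, which is impossible. Hence $e=2$.

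\emph{Step 4.} Suppose that two different cycles contain multiple roots, and let $F_1,F_2$ be their critical quadratics. By \eqref{eq:poles} and $(*)$ there is a function
\[
\varphi=\frac{p\,\ell}{(F_1F_2)^2}
\]
all of whose residues vanish, where $\ell$ is a monic polynomial of degree $\delta\le5-k\le1$. Let $z$ be a root of $F_1$. By \eqref{eq:cycle}, $p'(z)/p(z)=W/F_1'(z)$. So the vanishing of the residue at $z$ means that
\[
\ell'(z)+\ell(z)\Bigl(\frac{W-2}{F_1'(z)}-\frac{2F_2'(z)}{F_2(z)}\Bigr)=0 .
\]
Multiplying by $F_1'(z)F_2(z)$, we see that $z$ is a root of
\[
P:=\ell'\cdot(F_1F_2)'+\ell\cdot\bigl((W-2)(F_1+F_2)-2F_1'F_2'\bigr).
\]
This polynomial is symmetric in $F_1$ and $F_2$, so it vanishes at all four roots of $F_1F_2$. Its degree is at most $\delta+2\le3$, and hence $P=0$. Its coefficient of $T^{\delta+2}$ is
\[
4\delta+2(W-2)-8=2(W-6+2\delta).
\]
Thus $W=6$ or $W=4$. The first is excluded by assumption, and the second by $W>k\ge4$.
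\end{proof}

\subsection{Determination of the groups}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:transitive}, $G$ is transitive, so $R$ is irreducible. Realize the $y_j$ as algebraically independent real numbers. By Proposition \ref{prop:roots}, complex conjugation is then an element of $G$ which exchanges the points of one cycle and fixes all other roots. Its conjugates generate $C_2^N$. It remains to find the image $\overline G$ of $G$ in $\Sym_N$.

(i) The group $\pi_1(U)$ is generated by meridians, that is, conjugates of small loops around smooth points of $\Delta$. Meridians of the same irreducible component are conjugate. By Lemmas \ref{lem:collision} and \ref{lem:key} and the symmetry in the $y_j$, each component contains a point $y^0$ at which there are finitely many critical quadratics, and at least $N-1$.

Being critical is a system of two polynomial equations in the two coefficients of $F$. Choose disjoint closed balls in $\C^2$ centered at $N-1$ solutions for $y^0$ and containing no other solution. An isolated zero of a holomorphic map $\C^2\to\C^2$ has positive local degree. So for all $y$ near $y^0$, each ball contains a solution and has none on its boundary.

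A small loop around the component near $y^0$ therefore preserves each of $N-1$ disjoint nonempty sets of cycles. It acts on the $N$ cycles as the identity or as a transposition. Thus the image of $M$ in $\Sym_N$ is transitive and generated by transpositions, and so it is $\Sym_N$.

(ii) By Lemma \ref{lem:pairs}, $\overline G$ is the Galois group of $S$ over $\Q(y_1,\dots,y_5)$, acting on pairs of roots. It suffices to show that the group of $S$ over $\C(y_1,\dots,y_5)$ is $\Sym_5$. This field is the splitting field of the centered quintic $p$ over $K:=\C(\eta,a,b,c,d)$. We have
\[
S=T^5+6aT^3-4bT^2+(9a^2-4c)T-12ab-24d,
\]
and the map from $(a,b,c,d)$ to these four coefficients is a polynomial automorphism of $\C^4$. Hence $S$, like $p$, is a generic quintic without a $T^4$ term. Both have Galois group $\Sym_5$ over $K$, and both discriminants are irreducible in $\C[a,b,c,d]$.

The two discriminants are not proportional. Indeed, at $(a,b,c,d)=(2,0,9,0)$ the polynomial $S=T^3(T^2+12)$ has a multiple root, while $p=T(T^4+2T^2+9)$ has none. Each splitting field contains exactly one quadratic extension of $K$, and these two extensions are therefore different. The intersection of the splitting fields is Galois over $K$, and every nontrivial quotient of $\Sym_5$ maps onto $C_2$. So the intersection is $K$, and $S$ retains the group $\Sym_5$ over the splitting field of $p$.
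\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:degree}]
We first prove the upper bounds. For a rational sample, $\mathrm{Gal}(\overline\Q/\Q)$ permutes the $N$ critical quadratics. So the coefficients of $(T-\hat z)(T-\overline{\hat z})$ generate a field of degree at most $N$, and one more square root gives $\hat\theta$. Hence $D(\nu,n)\le N$. Cubics are solvable by radicals, so $D(\nu,n)=1$ if $k\le3$, and $D(3,4)=1$ by Theorem \ref{thm:student}. If $W=6$ and $k=5$, we adjoin $t_2$, $t_4$ and $\sqrt{-v}$, which gives $D(\nu,n)\le5$.

For the lower bounds, let $s=N$ in case (i) of Theorem \ref{thm:main} and $s=5$ in case (ii). Then $s\ge5$, and the alternating group of degree $s$ is a composition factor of $G$. By Hilbert's irreducibility theorem \cite[Chapter 3]{Serre}, there is a rational sample for which the Galois group of $R$ over $\Q$ is $G$ as a permutation group. Since $G$ is transitive, it is the group of the Galois closure of $\Q(\hat z)=\Q(\hat\theta)$.

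Take a tower $(K_l)$ for this sample with $D=D(\nu,n)$, and let $\widetilde K_l$ be the Galois closure of $K_l$ over $\Q$. Then $\widetilde K_l$ is a compositum of splitting fields over $\widetilde K_{l-1}$ of binomials or of polynomials of degree at most $D$. So every nonabelian composition factor of $\mathrm{Gal}(\widetilde K_r/\Q)$ is a subquotient of $\Sym_D$. As $G$ is a quotient of this group, $s!/2\le D!$, and hence $D\ge s$.
\end{proof}

\begin{remark}
(i) For $\nu=1$ and $n=5$, Theorem \ref{thm:main} gives $|G|=2^6\cdot6!=46080$. This agrees with the order computed in \cite{OO} for the sample $(-3,-1,2,3,4)$.\\
(ii) A transposition in $\Sym_5$ acts on the ten pairs as a product of three transpositions. So for $\nu=1$ and $n=6$ the cycles degenerate three at a time, and the conclusion of Lemma \ref{lem:key} is false.\\
(iii) Every quintic can be solved by radicals together with Bring radicals, that is, roots of $T^5+T+\alpha$; see \cite{King}. By Corollary \ref{cor:degree}, the Cauchy estimate has a formula of this kind if and only if $n\in\{3,4,6\}$.
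\end{remark}

\appendix
\section{Numerical computations}\label{sec:numeric}

\begin{Exa}
Let $\nu=1$ and $(x_1,\dots,x_6)=(1/5,\,1/4,\,1/2,\,1,\,-1/2,\,0)$. Then $\eta=-2$ and
\[
p=T^5-15T^3-10T^2+24T,\qquad S=T^5-90T^3+40T^2+1929T-1800 .
\]
The roots of $S$ are approximately as follows.
\[
\begin{array}{c|c|c|c|c}
t_1&t_2&t_3&t_4&t_5\\ \hline
-7.6011&-6.1584&0.9544&5.5651&7.2400
\end{array}
\]
Thus $m\approx-0.29665$ and $p'(m)^{1/4}\approx2.25835$, and Theorem \ref{thm:six} gives $\hat\theta\approx0.2214+0.2177i$.
\end{Exa}

\begin{Exa}
Let $\nu=3$ and $(x_1,\dots,x_4)=(-4,-3,2,12)$. Then $p=T^4-7T^3-62T^2+288$, and Theorem \ref{thm:student} gives $\hat\mu=0$ and $\hat\sigma^2=31+5\sqrt{73}$.
\end{Exa}

\end{document}
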